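\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\signum}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Moments on sections and projections of $\ell_p^n$-balls]{The growth of moments on sections and projections of $\ell_p^n$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1<p<\infty$ and let $K$ be the unit ball of an $n$-dimensional subspace of a quotient of $L_p$, for instance a central section or a projection of an $\ell_p$-ball. We prove that, for $2\le r\le s\le n$, the ratio between the $L_s$ and $L_r$ norms of every nonzero linear functional on $K$ lies between $(s/r)^{1/\max\{p,2\}}$ and $(s/r)^{1/\min\{p,2\}}$, up to factors depending only on $p$. Both exponents are optimal. In particular, for $2\le p<\infty$ all these bodies are $\psi_2$ bodies with constant $C\sqrt p$, and this order is optimal for sections. The same exponents are obtained for Schatten classes. We also show that, for large $p$, the square negative correlation property with respect to every orthonormal basis does not extend to all projections.
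\end{abstract}

\maketitle

\section{Introduction and notation}

A symmetric convex body $K\subseteq\R^n$ is called a $\psi_2$ body with constant $b$ if a random vector $X$ uniformly distributed on $K$ satisfies
$$
\|\langle X,\theta\rangle\|_s\le b\sqrt s\,\|\langle X,\theta\rangle\|_2\qquad\text{for all }\theta\in\R^n,\ s\ge2,
$$
where $\|\xi\|_s=(\E|\xi|^s)^{1/s}$. The notion is linearly invariant. For a general body one only has Borell's lemma (see \cite{BGVV}): every log-concave random variable $\xi$ satisfies
\begin{equation}\label{Borell}
\|\xi\|_r\le\|\xi\|_s\le C\,\frac sr\,\|\xi\|_r,\qquad 1\le r\le s .
\end{equation}
Throughout, $c,C$ denote positive absolute constants, $p'=p/(p-1)$, $|\cdot|$ is the Euclidean norm and $B_p^n$ is the unit ball of $\ell_p^n$.

The balls $B_p^n$ change their behaviour at $p=2$. Alonso-Guti\'errez and Bernu\'es \cite{AB} proved that for $p\ge2$ they have the square negative correlation property (SNCP) with respect to every orthonormal basis, that is, $\langle X,\eta_1\rangle^2$ and $\langle X,\eta_2\rangle^2$ have nonpositive covariance whenever $\eta_1\perp\eta_2$. They also showed that this fails for $p<2$ and large $n$, and they studied the projection along the main diagonal. Hyperplane projections of the cube were treated in \cite{ABa}. The motivation was the variance conjecture. That conjecture is now a theorem for all convex bodies \cite{KL}, and so is the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}). These general theorems give exponential tails and do not detect the threshold $p=2$. The threshold does appear in the higher moments, which were estimated for $B_p^n$ in \cite{BGMN}: for $p\ge2$ it is a $\psi_2$ body with an absolute constant, and for $p<2$ it is not. The computations in \cite{AB} and \cite{BGMN} use a representation by independent random variables, which is not available for a general section or projection.

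The natural class closed under both operations consists of the unit balls of subspaces of quotients of $L_p$. Their distribution of volume was studied by Junge \cite{J}, Klartag and E.~Milman \cite{KM}, and E.~Milman \cite{Mi}. Uniform convexity bounds the tails of $\langle X,\theta\rangle$ in terms of the \emph{width} of $K$, but this does not improve the upper bound in \eqref{Borell}: there are $2$-convex bodies whose diameter in isotropic position is of order $n$ \cite{KM}. The existence of \emph{some} subgaussian directions was proved for zonoids by Paouris \cite{P} and for all convex bodies by Letwin and Mikulincer \cite{LM}. We are not aware of an earlier improvement of the upper bound in \eqref{Borell} that holds in every direction for arbitrary sections or projections of $B_p^N$, $p\ne 2$.

\bigskip

In Section 4 we determine the possible range of growth of the moments for the whole class.

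\begin{thm}\label{thm:main}
Let $1<p<\infty$, let $K$ be the unit ball of an $n$-dimensional subspace of a quotient of $L_p$, and let $X$ be uniformly distributed on $K$. For every $\theta\in\R^n$ and $2\le r\le s$,
\begin{equation}\label{upper}
\|\langle X,\theta\rangle\|_s\le C\sqrt p\,\Big(\frac sr\Big)^{\frac1{\min\{p,2\}}}\|\langle X,\theta\rangle\|_r .
\end{equation}
If moreover $s\le n$, then
\begin{equation}\label{lower}
\|\langle X,\theta\rangle\|_s\ge c\min\{1,p-1\}\Big(\frac sr\Big)^{\frac1{\max\{p,2\}}}\|\langle X,\theta\rangle\|_r .
\end{equation}
\end{thm}

The theorem applies to all central sections and all projections of $B_p^N$, with no restriction on the codimension. It also applies to the $L_q$-centroid bodies of any measure, $1<q<\infty$, and to their polars. Neither exponent can be improved, and neither can the order $\sqrt p$ (Proposition \ref{prop:optimal}). For \emph{sections} with $p\le2$, the lower bound also follows from the Gaussian mixture representation in \cite{ENT}.

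\begin{cor}\label{cor:main}
Let $K$ be as in Theorem \ref{thm:main}, in a position in which the covariance matrix of $X$ is the identity.
\begin{itemize}
\item $K\subseteq C\sqrt p\; n^{1/\min\{p,2\}}B_2^n$.
\item If $p\ge2$, then $K$ is a $\psi_2$ body with constant $C\sqrt p$, and every smooth function $f$ satisfies the logarithmic Sobolev inequality
$$\operatorname{Ent}f^2(X)\le Cp\,\E|\nabla f(X)|^2 .$$
\end{itemize}
\end{cor}

The last inequality combines \eqref{upper} with the solution of Bizeul's conjecture \cite{Bi} in the preprint \cite{OA}. No other statement here depends on that preprint.

In Section 5 we consider the Schatten class $S_p^N$ of real or complex $N\times N$ matrices, regarded as a real normed space.

\begin{thm}\label{thm:Schatten}
Let $1<p<\infty$ and let $K$ be the unit ball of an $n$-dimensional subspace of a quotient of $S_p^N$. Then \eqref{upper} holds for $2\le r\le s$ and \eqref{lower} holds for $2\le r\le s\le n$, with constants depending only on $p$ in place of $C\sqrt p$ and $c\min\{1,p-1\}$.
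\end{thm}

Both theorems come from a principle for log-concave densities. For a differentiable convex function $V$, its Bregman divergence is
$$
D_V(x,u)=V(x+u)-V(x)-\langle\nabla V(x),u\rangle .
$$
We call $V$ superlinear if $V(x)/|x|\to\infty$ as $|x|\to\infty$.

\begin{thm}\label{thm:general}
Let $V\colon\R^n\to\R$ be even, convex, differentiable and superlinear. Assume that for some $1<\alpha\le2\le\beta<\infty$ and $\kappa\ge1$,
$$
D_V(x,tu)\le\kappa\max\{|t|^\alpha,|t|^\beta\}\,D_V(x,u)\qquad\text{for all }x,u\in\R^n,\ t\in\R .
$$
If $Y$ has density proportional to $e^{-V}$, then for every $\theta\neq0$ and $2\le r\le s$,
$$
\frac c\kappa\Big(\frac sr\Big)^{1/\beta}\le\frac{\|\langle Y,\theta\rangle\|_s}{\|\langle Y,\theta\rangle\|_r}\le C\kappa\Big(\frac sr\Big)^{1/\alpha}.
$$
\end{thm}

The hypothesis only involves the restrictions of $V$ to lines, and it passes to subspaces and quotients with no loss (Section 2). Theorem \ref{thm:general} is proved in Section 3, where we couple the measure with one of its exponential tilts by driving two Langevin diffusions with the same noise. This coupling is classical, and a parallel coupling of exponential tilts is also central in \cite{KL}. The key point here is that the \emph{conditional mean} of the displacement is a vector field of controlled Dirichlet energy, so it can be used as a test field for any other tilt.

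Finally, in Section 6 we prove the optimality statements. We also show that for large $p$ some projection of some $B_p^N$ fails the SNCP with respect to a suitable orthonormal basis. Thus the inequality of \cite{AB} does not survive all projections, while the subgaussian estimate does.

\section{Preliminary results}

Let $\omega\colon\R\to[0,\infty)$ satisfy $\omega(t)\ge t^2$. We denote by $\cV(\omega)$ the class of differentiable convex functions, on any Euclidean space, such that
$$
D_V(x,tu)\le\omega(t)D_V(x,u)\qquad\text{for all }x,u\text{ and all }t\in\R .
$$
This class contains the convex polynomials of degree at most two. Since $D_V$ is linear in $V$, the class is closed under sums, positive multiples, compositions with affine maps, and convolutions with compactly supported probability densities. It is also closed under quotients.

\begin{lemma}\label{lem:quotient}
Let $V\in\cV(\omega)$ and let $P$ be a surjective linear map such that $\widetilde V(x)=\min\{V(z):Pz=x\}$ is attained for every $x$. Then $\widetilde V\in\cV(\omega)$.
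\end{lemma}

\begin{proof}
The function $\widetilde V$ is finite and convex. Fix $x$, a minimizer $z$ over $x$, and a subgradient $y$ of $\widetilde V$ at $x$. For all $h$,
$$V(z+h)\ge\widetilde V(x+Ph)\ge V(z)+\langle P^*y,h\rangle,$$
so $P^*y=\nabla V(z)$. Hence $y$ is unique, $\widetilde V$ is differentiable at $x$, and
$$D_{\widetilde V}(x,u)=\min\{D_V(z,h):Ph=u\}.$$
If $h$ attains this minimum, then $D_{\widetilde V}(x,tu)\le D_V(z,th)\le\omega(t)D_{\widetilde V}(x,u)$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $V\in\cV(\omega)$ be superlinear. There are smooth functions $V_\delta\in\cV(\omega)$, $0<\delta\le1$, with $2\delta I\le\nabla^2V_\delta\le(2\delta+\delta^{-1})I$, such that for every $\theta$ and every integer $k\ge0$,
$$
\lim_{\delta\to0}\int\langle x,\theta\rangle^ke^{\langle x,\theta\rangle-V_\delta(x)}dx=\int\langle x,\theta\rangle^ke^{\langle x,\theta\rangle-V(x)}dx .
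$$
\end{lemma}

\begin{proof}
The Moreau envelope $Q_\delta(x)=\min_z\{V(z)+|x-z|^2/(2\delta)\}$ belongs to $\cV(\omega)$ by Lemma \ref{lem:quotient}. Its gradient is $\delta^{-1}$-Lipschitz, and $Q_\delta\to V$ locally uniformly. Put $V_\delta=\rho_\delta*Q_\delta+\delta|x|^2$, where $\rho_\delta$ is a smooth even probability density supported in $\delta B_2^n$. Then $V_\delta\to V$ pointwise. For every $a>0$ there is $b$ with $V\ge a|x|-b$, and then $V_\delta\ge Q_\delta\ge a|x|-b-a^2/2$. Dominated convergence completes the proof.
\end{proof}

The next lemma is a form of the well-known relation between moments and the Laplace transform (compare \cite{LW}).

\begin{lemma}\label{lem:moments}
Let $\xi$ be a symmetric, nonconstant, log-concave random variable such that $\Lambda(\lambda)=\log\E e^{\lambda\xi}$ is finite on $\R$. Put $m(\lambda)=\lambda\Lambda'(\lambda)$. Let $1<\alpha<\infty$, $\kappa>0$ and $2\le r\le s$.
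\begin{itemize}
\item If $m(\gamma\lambda)\le\kappa\gamma^{\alpha'}m(\lambda)$ for all $\lambda>0$ and $\gamma\ge1$, then
$$\|\xi\|_s\le C\kappa^{1/\alpha'}(s/r)^{1/\alpha}\|\xi\|_r.$$
\item If $m(\lambda)\le\kappa\gamma^{-\alpha'}m(\gamma\lambda)$ for all $\lambda>0$ and $\gamma\ge1$, then
$$\|\xi\|_s\ge c\kappa^{-1/\alpha'}(s/r)^{1/\alpha}\|\xi\|_r.$$
\end{itemize}
\end{lemma}

\begin{proof}
On $[0,\infty)$ the function $m$ increases from $0$ to $\infty$, and convexity gives $\Lambda(\lambda)\le m(\lambda)\le\Lambda(2\lambda)$. Define $\lambda_r>0$ by $m(\lambda_r)=r$. We claim that
\begin{equation}\label{momentLaplace}
c\,r/\lambda_r\le\|\xi\|_r\le2r/\lambda_r,\qquad r\ge2 .
\end{equation}
The upper bound follows from $|\xi|^r\le(r/e\lambda_r)^re^{\lambda_r|\xi|}$ and $\E e^{\lambda_r|\xi|}\le2e^r$. For the lower bound let $\lambda=c_0r/\|\xi\|_r$, with $c_0$ a small absolute constant. By \eqref{Borell},
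$$
\E e^{\lambda\xi}\le\sum_{k\le r}\frac{(c_0r)^k}{k!}+\sum_{k>r}\frac{(Cc_0k)^k}{k!}\le e^{c_0r}+1\le e^r .
$$
Thus $m(\lambda/2)\le r$, that is, $\lambda\le2\lambda_r$. This proves \eqref{momentLaplace}.

Now take $\lambda=\lambda_r$ and $\gamma=\lambda_s/\lambda_r$. By \eqref{momentLaplace}, $\|\xi\|_s/\|\xi\|_r$ equals $s/(r\gamma)$ up to absolute constants. The two hypotheses give $\gamma^{\alpha'}\ge s/(\kappa r)$ and $\gamma^{\alpha'}\le\kappa s/r$ respectively.
\end{proof}

We pass from densities to bodies in the usual way (see \cite{BGMN}).

\begin{lemma}\label{lem:radial}
Let $K\subseteq\R^n$ be a symmetric convex body and $p\ge1$. Let $X$ be uniform on $K$ and let $Y$ have density proportional to $e^{-\|x\|_K^p}$. For $\theta\ne0$ and $1\le r\le s$,
$$
\frac{\|\langle X,\theta\rangle\|_s}{\|\langle X,\theta\rangle\|_r}\le\frac{\|\langle Y,\theta\rangle\|_s}{\|\langle Y,\theta\rangle\|_r},
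$$
and the reverse inequality holds up to a factor $e$ if $s\le n$.
\end{lemma}

\begin{proof}
Since $e^{-\|x\|_K^p}=\int_{\|x\|_K}^\infty pt^{p-1}e^{-t^p}dt$, the vector $Y$ has the law of $RX$, where $R$ is independent of $X$ and $R^p$ is a Gamma variable of parameter $a=1+n/p$. The first claim follows from $\|R\|_r\le\|R\|_s$. Next, $\E R^s=\Gamma(a+s/p)/\Gamma(a)$, so $p\log\|R\|_s$ is the average of $\psi=\Gamma'/\Gamma$ over $[a,a+s/p]$. On $[a,\infty)$ we have $0\le\psi'\le1/(a-1)=p/n$. Hence $\|R\|_s\le e^{1/p}\|R\|_r$ for $s\le n$.
\end{proof}

\section{Comparing two exponential tilts}

In this section we prove Theorem \ref{thm:general}, together with the more precise constants needed for Theorem \ref{thm:main}. The main step is the following.

\begin{proposition}\label{prop:tilts}
Let $V\in\cV(\omega)$ be superlinear on $\R^n$ and let $\theta\in\R^n$. Put
$$
\Lambda(\lambda)=\log\int e^{\lambda\langle x,\theta\rangle-V(x)}dx,\qquad m(\lambda)=\lambda\big(\Lambda'(\lambda)-\Lambda'(0)\big).
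$$
Fix $\varepsilon>0$ and let $L=1+\max\{1,\omega(-\varepsilon)\}/\varepsilon$. Then, for all $\lambda,\gamma,t>0$,
\begin{equation}\label{twotilts}
\gamma\, m(\lambda)\le L\sqrt{m(\lambda)\,m(\gamma\lambda)}+\frac{m(\gamma\lambda)+\omega(t)\,m(\lambda)}{t}.
\end{equation}
If moreover $\omega(t)\le At^2$ near $t=0$, then for all $\lambda\ge\lambda_0$,
\begin{equation}\label{infinitesimal}
\Lambda'(\lambda)-\Lambda'(\lambda_0)\le(L+2A)(\lambda-\lambda_0)\Lambda''(\lambda_0).
\end{equation}
\end{proposition}

By Lemma \ref{lem:approx}, it suffices to prove this when $V$ is smooth and $\nabla^2V$ lies between two positive multiples of the identity. We assume so until the end of the proof, and we write $D=D_V$. Let $\mu$ and $\mu_\theta$ be the probability measures with densities proportional to $e^{-V}$ and $e^{\langle\cdot,\theta\rangle-V}$.

We recall some standard facts (see \cite{BGL}). The diffusion
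$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t$$
is reversible with respect to $\mu$, and its semigroup $(P_t)$ is strongly continuous on $L_2(\mu)$. We let $P_t$ act coordinatewise on vector fields. Its Dirichlet form is
$$\cE(v,w)=\sum_{i=1}^n\int\langle\nabla v_i,\nabla w_i\rangle\,d\mu,$$
with domain $H^1(\mu)$, in which the smooth compactly supported fields are dense. A field $w\in L_2(\mu)$ lies in $H^1(\mu)$ if and only if $t^{-1}\int\langle w-P_tw,w\rangle\,d\mu$ stays bounded as $t\to0$. For $v,w\in H^1(\mu)$ one has $t^{-1}\int\langle v-P_tv,w\rangle\,d\mu\to\cE(v,w)$.

\begin{lemma}\label{lem:coupling}
For every $\theta\in\R^n$ there are random vectors $Y,U$, with $Y\sim\mu$ and $Y+U\sim\mu_\theta$, that have the following properties. Put
$$
G=\nabla V(Y+U)-\nabla V(Y),\qquad w(x)=\E(U\mid Y=x).
$$
Then $\E\langle G,U\rangle=\langle\theta,\E U\rangle$, the field $w$ belongs to $H^1(\mu)$, and
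\begin{equation}\label{weak}
\cE(v,w)=\E\langle v(Y),\theta-G\rangle\qquad\text{for all }v\in H^1(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Consider the system, driven by a single Brownian motion,
$$
dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t,\qquad d\widetilde Y_t=\big(\theta-\nabla V(\widetilde Y_t)\big)dt+\sqrt2\,dW_t .
$$
The drift is Lipschitz, so the pair is a Feller process. If it starts from $\mu\otimes\mu_\theta$, its law has marginals $\mu$ and $\mu_\theta$ at all times. The time averages of these laws are therefore tight. By the Krylov--Bogoliubov argument, any limit point is an invariant law with the same marginals.

Start the pair from this invariant law, independently of $W$. Put $U_t=\widetilde Y_t-Y_t$ and $G_t=\nabla V(\widetilde Y_t)-\nabla V(Y_t)$. These processes are stationary and continuous in $L_2$, and
$$
U_t=U_0+\int_0^t(\theta-G_\tau)\,d\tau .
$$
We take $(Y,U)=(Y_0,U_0)$. Since $\E|U_t|^2$ is constant, $\E\langle U,\theta-G\rangle=0$.

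Let $v\in L_2(\mu)$. Stationarity gives $\E\langle v(Y_t),U_t\rangle=\int\langle v,w\rangle\,d\mu$. On the other hand, $Y_t$ is determined by $Y_0$ and $W$, and $W$ is independent of $(Y_0,U_0)$. Hence
$$\E\langle v(Y_t),U_0\rangle=\E\langle P_tv(Y_0),U_0\rangle=\int\langle P_tv,w\rangle\,d\mu.$$
Subtracting,
$$
\frac1t\int\langle v-P_tv,w\rangle\,d\mu=\frac1t\int_0^t\E\langle v(Y_t),\theta-G_\tau\rangle\,d\tau .
$$
As $t\to0$ we have $v(Y_t)\to v(Y_0)$ in $L_2$, by the strong continuity of $(P_t)$. So the right-hand side tends to $\E\langle v(Y),\theta-G\rangle$. The choice $v=w$ shows that $w\in H^1(\mu)$, and then \eqref{weak} follows.
\end{proof}

\begin{lemma}\label{lem:energy}
In the setting of Lemma \ref{lem:coupling}, let $m=\langle\theta,\E U\rangle$. Then $\E D(Y,U)\le m$, and for all $t\in\R$ and $v\in L_2(\mu)$,
\begin{align}
\int D(x,tw(x))\,d\mu(x)&\le\omega(t)\,m,\label{e1}\\
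\E\langle G,v(Y)\rangle&\le m+\int D(x,v(x))\,d\mu(x),\label{e2}\\
\cE(w,w)&\le Lm.\label{e3}
\end{align}
\end{lemma}

\begin{proof}
Put $m_1=\E D(Y,U)$ and $m_2=\E D(Y+U,-U)$. Both are nonnegative, and $m_1+m_2=\E\langle G,U\rangle=m$. Since $D(x,\cdot)$ is convex, the conditional Jensen inequality gives
$$
\E D(Y,tw(Y))\le\E D(Y,tU)\le\omega(t)\,m_1,
$$
which proves \eqref{e1}. For every vector $h$,
$$
D(Y+U,-U)+D(Y,h)-\langle G,h\rangle=D(Y+U,h-U)\ge0 .
$$
Hence $\E\langle G,v(Y)\rangle\le m_2+\E D(Y,v(Y))$, which proves \eqref{e2}. Applying this last inequality to $v=-\varepsilon w$, we get
$$-\varepsilon\,\E\langle G,w(Y)\rangle\le m_2+\omega(-\varepsilon)m_1\le\max\{1,\omega(-\varepsilon)\}\,m.$$
Finally, \eqref{weak} gives $\cE(w,w)=m-\E\langle G,w(Y)\rangle$, and \eqref{e3} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tilts}]
Let $w$ be the field that Lemma \ref{lem:coupling} gives for the vector $\lambda\theta$. Let $\overline Y,\overline G,\overline w$ be the objects it gives for $\gamma\lambda\theta$. The corresponding numbers in Lemma \ref{lem:energy} are $m(\lambda)$ and $m(\gamma\lambda)$. We test the second coupling with the first field. Since $\overline Y\sim\mu$, identity \eqref{weak} reads
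$$
\gamma\,m(\lambda)=\E\langle w(\overline Y),\gamma\lambda\theta\rangle=\cE(w,\overline w)+\frac1t\,\E\langle\overline G,tw(\overline Y)\rangle .
$$
The first term on the right is at most $L\sqrt{m(\lambda)m(\gamma\lambda)}$, by the Cauchy--Schwarz inequality and \eqref{e3}. To the second we apply \eqref{e2} for the second coupling and then \eqref{e1} for the first. This proves \eqref{twotilts}.

Subtracting a linear function from $V$ does not change $D$. So, after rescaling $\theta$, it is enough to prove \eqref{infinitesimal} for $\lambda_0=0$ and $\lambda=1$. We use the classical dual estimate for the variance (compare \cite{HS}). For a smooth compactly supported field $v$ put $\partial v=\operatorname{div}v-\langle\nabla V,v\rangle$. Integration by parts gives
\begin{align*}
\int\langle\theta,v\rangle\,d\mu&=-\int\big(\langle x,\theta\rangle-\Lambda'(0)\big)\,\partial v\,d\mu,\\
\int(\partial v)^2d\mu&=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+\langle\nabla^2V\,v,v\rangle\Big)d\mu .
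\end{align*}
Therefore
\begin{equation}\label{variance}
\Big(\int\langle\theta,v\rangle\,d\mu\Big)^2\le\Lambda''(0)\Big(\cE(v,v)+\int\langle\nabla^2V\,v,v\rangle\,d\mu\Big).
\end{equation}
As $\nabla^2V$ is bounded, this extends to all $v\in H^1(\mu)$, and we take $v=w$. The hypothesis on $\omega$ gives
$$\langle\nabla^2V(x)u,u\rangle=\lim_{t\to0}2t^{-2}D(x,tu)\le2A\,D(x,u).$$
By Jensen's inequality, the last integral in \eqref{variance} is at most $2A\,\E D(Y,U)\le2A\,m(1)$. Together with \eqref{e3} this yields $m(1)^2\le(L+2A)\Lambda''(0)\,m(1)$, as required.
\end{proof}

We now translate these inequalities into estimates for moments.

\begin{proposition}\label{prop:growth}
Let $V\in\cV(\omega)$ be even and superlinear, and let $Y$ have density proportional to $e^{-V}$. Let $\xi=\langle Y,\theta\rangle$ with $\theta\ne0$, put $M=\omega(-1)\ge1$, and let $2\le r\le s$.
\begin{itemize}
\item[(a)] If $1<\alpha\le2$ and $\omega(t)\le\kappa t^\alpha$ for $0<t\le1$, then
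$$\|\xi\|_s\le C(\kappa+M^{2/\alpha'})(s/r)^{1/\alpha}\|\xi\|_r .$$
\item[(b)] If $\beta\ge2$ and $\omega(t)\le\kappa t^\beta$ for $t\ge1$, then
$$\|\xi\|_s\ge c(\kappa+M^2)^{-1/\beta}(s/r)^{1/\beta}\|\xi\|_r .$$
\item[(c)] If $\omega(t)\le At^2$ for $|t|\le1/A$, then $\|\xi\|_s\le C\sqrt A\,(s/r)^{1/2}\|\xi\|_r$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\omega(t)\ge t^2$, we have $\kappa\ge1$ and $A\ge1$. Since $V$ is even, $\Lambda'(0)=0$ and the function $m$ of Proposition \ref{prop:tilts} is the one in Lemma \ref{lem:moments}.

For (a) and (b) take $\varepsilon=1$, so that $L\le2M$. The first term on the right of \eqref{twotilts} is at most $\gamma m(\lambda)/4+L^2m(\gamma\lambda)/\gamma$. Hence
\begin{equation}\label{absorbed}
m(\lambda)\le2\Big(\frac{L^2}{\gamma^2}+\frac1{\gamma t}\Big)m(\gamma\lambda)\qquad\text{whenever }\ \omega(t)\le\frac{\gamma t}4 .
\end{equation}

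(a) For $\gamma\le1$ choose $t=(\gamma/4\kappa)^{1/(\alpha-1)}\le1$. As $\alpha'\ge2$, we obtain
$$m(\lambda)\le2\big(L^2+(4\kappa)^{\alpha'-1}\big)\gamma^{-\alpha'}m(\gamma\lambda).$$
Apply the first part of Lemma \ref{lem:moments}, with $1/\gamma$ in place of $\gamma$.

(b) Let $\gamma\ge1$. By convexity $m(\lambda)\le\gamma^{-1}m(\gamma\lambda)$. If $\gamma\le4\kappa$, then $\gamma^{-1}\le(4\kappa)^{\beta'-1}\gamma^{-\beta'}$. If $\gamma\ge4\kappa$, choose $t=(\gamma/4\kappa)^{1/(\beta-1)}\ge1$ in \eqref{absorbed}. In both cases
$$
\frac{m(\lambda)}{m(\gamma\lambda)}\le\min\Big\{\frac1\gamma,\frac{2L^2}{\gamma^2}\Big\}+\frac{2(4\kappa)^{\beta'-1}}{\gamma^{\beta'}}\le\frac{(2L^2)^{\beta'-1}+2(4\kappa)^{\beta'-1}}{\gamma^{\beta'}} .
$$
Here we bounded the minimum by a weighted geometric mean, using $0<\beta'-1\le1$. Since $(\beta'-1)/\beta'=1/\beta$, the second part of Lemma \ref{lem:moments} gives the claim.

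(c) Take $\varepsilon=1/A$, so that $L+2A\le4A$. Given $\lambda>0$, choose $\lambda_0\in(0,\lambda)$ with $\Lambda''(\lambda_0)=\Lambda'(\lambda)/\lambda$. For $\gamma\ge1$, \eqref{infinitesimal} gives
$$\Lambda'(\gamma\lambda)\le\Lambda'(\lambda_0)+4A\gamma\Lambda'(\lambda)\le5A\gamma\Lambda'(\lambda).$$
Thus $m(\gamma\lambda)\le5A\gamma^2m(\lambda)$, and Lemma \ref{lem:moments} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Apply (a) and (b) with $\omega(t)=\kappa\max\{|t|^\alpha,|t|^\beta\}$, for which $M=\kappa$.
\end{proof}

\section{Sections and projections of $B_p^N$}

To prove Theorem \ref{thm:main} it remains to study one function of one variable. Estimates of the following type are well known (see, for instance, \cite{AKPS}). We include the proofs in order to keep track of $p$.

\begin{lemma}\label{lem:scalar}
The function $x\mapsto|x|^p$ on $\R$ belongs to $\cV(\omega_p)$, where for $p\ge2$
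$$
\omega_p(t)=\begin{cases}8p\,t^2&\text{if }|t|\le1/(8p),\\ 8^p\max\{t^2,|t|^p\}&\text{otherwise,}\end{cases}
$$
and for $1<p<2$
$$
\omega_p(t)=\begin{cases}8t^p&\text{if }0\le t\le1,\\ \frac8{p-1}\max\{t^2,|t|^p\}&\text{otherwise.}\end{cases}
$$
\end{lemma}

\begin{proof}
By homogeneity and continuity, it is enough to prove $d(tu)\le\omega_p(t)d(u)$ for $d(u)=|1+u|^p-1-pu$.

Let $p\ge2$. We have
\begin{equation}\label{scalar}
\max\Big\{\frac p2u^2,\,2^{1-p}|u|^p\Big\}\le d(u)\le\frac{p^2}2u^2\max\{1,|1+u|\}^{p-2}.
\end{equation}
The first lower bound is the tangent line inequality for $y\mapsto y^{p/2}$ at $y=1$. The second follows from Clarkson's inequality $|1+u|^p+1\ge2|1+u/2|^p+2|u/2|^p$ together with $|1+u/2|^p\ge1+pu/2$. The upper bound is Taylor's formula. Consequently
$$2^{-p}(u^2+|u|^p)\le d(u)\le p^22^{p-3}(u^2+|u|^p),$$
which gives $d(tu)\le8^p\max\{t^2,|t|^p\}d(u)$ for all $t$.

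Now let $|t|\le1/(8p)$. If $|u|\le8$, then $(1+|tu|)^{p-2}\le e$, so $d(tu)\le ep\,t^2d(u)$. If $|u|\ge8$, then $1+|tu|\le|u|/4$, so
$$d(tu)\le\frac{p^2}2\,4^{2-p}t^2|u|^p\le4p^22^{-p}t^2d(u)\le2p\,t^2d(u).$$

Let $1<p<2$ and $u>0$. Taylor's formula in integral form shows that
$$\frac{p(p-1)}2u^2(1+u)^{p-2}\le d(u)\le d(-u).$$
By convexity, $d(-u)\le pu\big(1-\signum(1-u)|1-u|^{p-1}\big)$. This is at most $pu^2$ for $u\le1$ and at most $2pu^p$ for $u\ge1$. Hence, for all real $u$,
$$
\frac{p(p-1)}4\min\{u^2,|u|^p\}\le d(u)\le2p\min\{u^2,|u|^p\},
$$
and $d(tu)\le\frac8{p-1}\max\{t^2,|t|^p\}d(u)$ for all $t$.

Finally, let $g(u)=d(u)/|u|^p$, so that $g\le4$. The quantity
$$
u\,d'(u)-p\,d(u)=p\big(1+(p-1)u-\signum(1+u)|1+u|^{p-1}\big)
$$
is nonnegative for $u\ge-1$ by Bernoulli's inequality. It is also nonnegative for $-2\le u\le-1$, because there $|1+u|^{p-1}\ge|1+u|$. Thus $g$ increases with $|u|$ on $(0,\infty)$ and on $[-2,0)$. For $u\le-2$ we have $d(u)\ge(|u|-1)^p+1\ge|u|^p/2$. It follows that $g(tu)\le8g(u)$ for $0<t\le1$ and all $u\ne0$.
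\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Subspaces of quotients and quotients of subspaces form the same class. Suppose first that $K=P(B_p^N\cap F)$, where $F$ is a subspace of $\R^N$ and $P\colon F\to\R^n$ is linear and onto. Then
$$
V(x):=\|x\|_K^p=\min\Big\{\sum_{i=1}^N|z_i|^p: z\in F,\ Pz=x\Big\}
$$
is even and superlinear, and it belongs to $\cV(\omega_p)$ by Lemmas \ref{lem:scalar} and \ref{lem:quotient}. We apply Proposition \ref{prop:growth} and then Lemma \ref{lem:radial}.

If $p\ge2$, part (c) with $A=8p$ gives \eqref{upper}, and part (b) with $\beta=p$ and $\kappa=M=8^p$ gives \eqref{lower}.

If $p<2$, then $M=8/(p-1)\le8p'$, so $M^{2/p'}\le8e^{2/e}$. Part (a) with $\alpha=p$ and $\kappa=8$ gives \eqref{upper}. Part (b) with $\beta=2$ and $\kappa=M$ gives \eqref{lower}.

In the general case, lift a finite $\delta$-net of the boundary of $K$ to vectors of $L_p$ of norm at most $1+\delta$, and approximate these vectors by simple functions. As $\delta\to0$, this exhibits $K$ as a limit of bodies of the form $P(B_p^N\cap F)$ in $\R^n$. Both inequalities pass to the limit.
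\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We may assume $n\ge2$. Given $\theta$, let $x\in K$ maximize $\langle\cdot,\theta\rangle$, with value $h$. The set $\frac12\big(x+(K\cap\{\langle\cdot,\theta\rangle\ge0\})\big)$ lies in $K\cap\{\langle\cdot,\theta\rangle\ge h/2\}$. Hence $\Pro(|\langle X,\theta\rangle|\ge h/2)\ge2^{-n}$, and
\begin{equation}\label{width}
\|\langle X,\theta\rangle\|_n\ge h/4 .
\end{equation}
The first claim now follows from \eqref{upper} with $r=2$ and $s=n$.

For $p\ge2$, \eqref{upper} with $r=2$ is the $\psi_2$ estimate. It says that $\langle X,\theta\rangle$ is subgaussian with parameter $C\sqrt p$ for every unit vector $\theta$. By \cite{OA}, a centered log-concave probability measure $\mu$ with a density, all of whose marginals in unit directions are subgaussian with parameter $a$, satisfies $\operatorname{Ent}_\mu f^2\le Ca^2\int|\nabla f|^2d\mu$ for smooth compactly supported $f$. Since $K$ is compact, this gives the last claim.
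\end{proof}

\section{Schatten classes}

We work on the real space of Hermitian matrices with the scalar product $\tr(ST)$, and $\|\cdot\|_{HS}$ denotes the corresponding norm. The next lemma plays the role of Lemma \ref{lem:scalar}.

\begin{lemma}\label{lem:matrix}
For every $1<p<\infty$ there is $\kappa_p\ge1$, independent of the size of the matrices, such that $S\mapsto\tr|S|^p$ belongs to $\cV(\omega)$ with $\omega(t)=\kappa_p\max\{t^2,|t|^p\}$.
\end{lemma}

\begin{proof}
The case $p=2$ is trivial. Let $p>2$ and $V(S)=\tr|S|^p$. For Hermitian $S,T$ put
$$
I=\tr(|S|^{p-2}T^2),\qquad \widetilde I=\tr(|S+T|^{p-2}T^2),\qquad J=\tr|T|^p .
$$
It suffices to show that $D_V(S,T)$ is comparable to $I+J$, with constants depending only on $p$.

Let $(e_i)$ and $(f_j)$ be orthonormal eigenbases of $S$ and $S+T$, with eigenvalues $(a_i)$ and $(b_j)$. Let $\pi_{ij}=|\langle e_i,f_j\rangle|^2$. As in the usual proof of Klein's inequality, with $\varphi(x)=|x|^p$,
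$$
D_V(S,T)=\sum_{i,j}\pi_{ij}D_\varphi(a_i,b_j-a_i),\qquad\pi_{ij}(b_j-a_i)^2=|\langle e_i,Tf_j\rangle|^2 .
$$
By \eqref{scalar} and homogeneity,
$$\frac p2\,I\le D_V(S,T)\le\frac{p^2}2\,(I+\widetilde I).$$
The Clarkson--McCarthy inequality \cite{Mc} states that $V(S+T)+V(S)\ge2V(S+T/2)+2V(T/2)$. As in the scalar case, it gives $D_V(S,T)\ge2^{1-p}J$.

It remains to bound $\widetilde I$. For $\tau>0$ consider the spectral projections $Q=\mathbf 1_{\{|S+T|>\tau\}}$ and $P=\mathbf 1_{\{|S|>\tau/2\}}$. Write $T=T_0+T_1$, where $T_0=T\,\mathbf 1_{\{|T|\le\tau/4\}}$. We have
$$
\|Q(\mathrm{Id}-P)\|_{HS}^2=\sum_{|b_j|>\tau,\ |a_i|\le\tau/2}\pi_{ij}\le\frac4{\tau^2}\|QT\|_{HS}^2 .
$$
The operator norm of $T_0$ is at most $\tau/4$. So the decomposition $QT=QT_1+QPT_0+Q(\mathrm{Id}-P)T_0$ gives
$$
\|QT\|_{HS}\le\|T_1\|_{HS}+\|PT\|_{HS}+\tfrac12\|QT\|_{HS}.
$$
Thus $\|QT\|_{HS}^2\le8\|PT\|_{HS}^2+8\|T_1\|_{HS}^2$. Integrating against $(p-2)\tau^{p-3}d\tau$, we get $\widetilde I\le8(2^{p-2}I+4^{p-2}J)$. This settles the case $p>2$.

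Let $1<p<2$ and $q=p'$. The Legendre transform of $V(S)=\frac1p\tr|S|^p$ is $V^*(S)=\frac1q\tr|S|^q$, and $D_V(S,\cdot)$ is the Legendre transform of $D^*=D_{V^*}(\nabla V(S),\cdot)$. We have just shown that $D^*(\rho H)\le\omega^*(\rho)D^*(H)$, where $\omega^*(\rho)=\kappa_q\max\{\rho^2,|\rho|^q\}$. For $\rho\ne0$ and $t=\rho/\omega^*(\rho)$ it follows that
$$
D_V(S,T)=\sup_H\big\{\rho\tr(TH)-D^*(\rho H)\big\}\ge\omega^*(\rho)\,D_V(S,tT).
$$
Every $t\ne0$ arises in this way. Moreover, $1/\omega^*(\rho)$ equals $\kappa_qt^2$ if $|\rho|\le1$ and $\kappa_q^{p-1}|t|^p$ if $|\rho|\ge1$. So we may take $\kappa_p=\kappa_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Schatten}]
The map $S\mapsto2^{-1/p}\left(\begin{smallmatrix}0&S\\S^*&0\end{smallmatrix}\right)$ embeds $S_p^N$ isometrically into the Hermitian matrices of size $2N$. By Lemmas \ref{lem:matrix} and \ref{lem:quotient}, the function $\|x\|_K^p$ satisfies the hypotheses of Theorem \ref{thm:general} with $\alpha=\min\{p,2\}$, $\beta=\max\{p,2\}$ and $\kappa=\kappa_p$. Lemma \ref{lem:radial} finishes the proof.
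\end{proof}

\section{Optimality, and the SNCP on general projections}

\begin{proposition}\label{prop:optimal}
The exponents in \eqref{upper} and \eqref{lower} cannot be improved for any $1<p<\infty$. Moreover, for every $p\ge2$ there is a central section of some $B_p^N$ whose $\psi_2$ constant is at least $c\sqrt p$.
\end{proposition}

\begin{proof}
A random variable with density proportional to $e^{-|t|^p}$ has $L_s$ norm of order $s^{1/p}$. By Lemma \ref{lem:radial}, the ratio $\|X_1\|_s/\|X_1\|_r$ for $2\le r\le s\le n$ is therefore of order $(s/r)^{1/p}$ on $B_p^n$ and of order $(s/r)^{1/2}$ on $B_2^n$. Both bodies are unit balls of subspaces of $L_p$. This proves the first claim.

For the second, let $n=\lfloor p\rfloor$ and $\|x\|_K=(\E|\sum_{i=1}^n\epsilon_ix_i|^p)^{1/p}$, with independent random signs $\epsilon_i$. Then $K$ is a linear image of a section of $B_p^{2^n}$, and $B_1^n\subseteq K\subseteq2B_1^n$. It is invariant under permutations and sign changes of the coordinates. So the Loomis--Whitney inequality gives $\Vol(K)^{n-1}\le\Vol(K\cap e_1^\perp)^n$. By Hensley's inequality \cite{H},
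$$
\|X_1\|_2\le\frac{\Vol(K)}{\sqrt2\,\Vol(K\cap e_1^\perp)}\le\frac{\Vol(2B_1^n)^{1/n}}{\sqrt2}\le\frac8n .
$$
On the other hand, $\|X_1\|_n\ge1/4$ by \eqref{width}. The $\psi_2$ constant of $K$ is thus at least $\sqrt n/32$.
\end{proof}

Our last result uses Skorupinski's theorem \cite{S} that there are zonotopes $Z_1,Z_2,Z_3$ in some $\R^d$ with
\begin{equation}\label{Sk}
\Vol(Z_1)\Vol(Z_1+Z_2+Z_3)>\Vol(Z_1+Z_2)\Vol(Z_1+Z_3).
\end{equation}

\begin{proposition}\label{prop:SNCP}
There are $N$, a subspace $E\subseteq\R^N$ and $p_0<\infty$ such that, for $p_0\le p\le\infty$, a random vector uniformly distributed on the orthogonal projection $P_EB_p^N$ fails the SNCP with respect to some orthonormal basis of $E$.
\end{proposition}

\begin{proof}
Add the segments of $Z_2$ and $Z_3$ one at a time. The ratio of the two sides of \eqref{Sk} becomes a product of ratios of the same form, in which the second and third bodies are segments. So we may assume that $Z_1$ is centered, $Z_2=[-v_1,v_1]$ and $Z_3=[-v_2,v_2]$. Then
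$$
F(a,b):=\Vol(Z_1+aZ_2+bZ_3)=F_0+F_1a+F_2b+F_{12}ab,\qquad a,b\ge0,
$$
and \eqref{Sk} says that $F_0F_{12}>F_1F_2$.

Let $f_1,f_2$ be the canonical basis of the second factor of $\R^d\times\R^2$. Let $Z$ be the sum of $Z_1$ and the four centered segments with endpoints $\frac12(v_j\pm f_j)$, $j=1,2$. Explicitly,
$$
Z=\big\{(x,t_1,t_2):|t_1|,|t_2|\le1,\ x\in Z_1+(1-|t_1|)Z_2+(1-|t_2|)Z_3\big\}.
$$
Under the uniform measure on $Z$, the pair $(t_1,t_2)$ has density $F(1-|t_1|,1-|t_2|)/\Vol(Z)$ on $[-1,1]^2$. Direct integration gives
$$
\E t_1^2t_2^2-\E t_1^2\,\E t_2^2=\frac{F_0F_{12}-F_1F_2}{9\Vol(Z)^2}>0 .
$$

Write $Z=T(B_\infty^N)$, where the columns of $T$ are the generators of $Z$. Because of the signs $\pm$, both $f_1$ and $f_2$ are eigenvectors of $TT^*$. The body $(TT^*)^{-1/2}Z$ is isometric to $P_EB_\infty^N$, where $E$ is the range of $T^*$, and its last two coordinates are multiples of $t_1$ and $t_2$. This proves the case $p=\infty$. The strict inequality persists for large $p$, since $P_EB_p^N\to P_EB_\infty^N$.
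\end{proof}

\begin{rmk}
The example in Proposition \ref{prop:optimal} is a section, and we do not know whether the factor $\sqrt p$ in \eqref{upper} is needed for projections. The projections of $B_p^N$ with $p\ge2$ are zonoids, and every zonoid is a limit of linear images of such projections as $p,N\to\infty$. A $\psi_2$ estimate for projections that is independent of $p\ge 2$ is therefore equivalent to the statement that all zonoids are $\psi_2$ bodies with an absolute constant. The present method does not decide this.
\end{rmk}

\end{document}
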